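\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Rz}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\osc}{osc}

\title{Estimating the level of a regression function under common noise:\\ beyond the rate $1/J$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonparametric regression for $n$ individuals measured $J$ times, when each repetition carries a noise term shared by all individuals. The empirical mean estimates the level of the regression function with risk of order $1/J$, however large $n$ is. We show that much more is possible when the common and individual noises have the same law, even if this law is unknown and asymmetric. For every log-concave law and all $n,J$, we determine up to logarithmic factors the minimax risks for the level and for a Lipschitz regression function, and we attain them with a single estimator. For uniform or exponential noise the risk for the level is $J^{-2}+(nJ)^{-1}$. When $J$ is smaller than $n$ by a logarithmic factor, adaptation is exact: the whole function is estimated with the Pitman risk of an oracle who knows the law and faces the common noise only. The condition $J=o(n)$ is necessary for this.
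\end{abstract}

\section{Introduction}

Our data are pairs $(X_{i,j},Y_{i,j})$, for individuals $i=1,\dots,n$ and repetitions $j=1,\dots,J$, with
\begin{equation}\label{model}
Y_{i,j}=b(X_{i,j})+\sqrt\rho\,\eps_{0,j}+\sqrt{1-\rho}\,\eps_{i,j}.
\end{equation}
The design points are i.i.d.\ and independent of the noise, and $\rho\in(0,1)$ is known. All the $\eps_{i,j}$, including those with $i=0$, are i.i.d.\ with an unknown centered law $F$ of variance $\sigma^2$. We call $\mu=\E[b(X_{1,1})]$ the level of $b$, and $b-\mu$ its shape.

This is the model of \citet{CN}, who build an adaptive least squares estimator of $b$. The level needs separate treatment in their work. They estimate it by the mean of the responses, whose variance is at least $\rho\sigma^2/J$, and they point out that this is unsatisfactory. In their simulations this term dominates, so that adding individuals hardly reduces the error.

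We ask whether the individuals can help to estimate the level after all. For Gaussian noise they cannot, and therefore no analysis based on second moments can say that they do. But model \eqref{model} has a feature that such an analysis leaves unused. The common noise has the same law as the individual noises, of which there are $nJ$. The individuals can thus teach us the law of the term that does not average out.

Our answer has three parts. Put $k=n\wedge J$, and let $\omega_F(k)$ be the shift that moves $F$ by $1/k$ in squared Hellinger distance.
\begin{itemize}
\item For every log-concave $F$, the minimax risks for $\mu$ and for a Lipschitz $b$ are, up to logarithmic factors,
\[
R=\frac kJ\,\omega_F(k)^2\qquad\text{and}\qquad R+(R/n)^{2/3}.
\]
The lower bounds hold when $F$ is known, and the upper bounds are attained without knowing it (Theorem \ref{thm:rates}). Depending on $F$, the order of $R$ ranges from $1/J$ down to $J^{-2}+(nJ)^{-1}$.
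\item If $J\log^{20}n=o(n)$, one estimator of $b$ has risk $(1+o(1))\rho\,r_J(F)$, uniformly over log-concave $F$. Here $r_J(F)$ is the minimax risk for a location parameter from $J$ observations with known noise law $F$. The constant is optimal, and the conclusion fails unless $J=o(n)$ (Theorem \ref{thm:exact} and Proposition \ref{prop:nec}).
\item The upper bound for $\mu$ has a version for arbitrary $F$ with exponential tails (Theorem \ref{thm:general}).
\end{itemize}

For dependent Gaussian errors, \citet{Yang} showed that the minimax risk in random design regression is in general the larger of the i.i.d.\ risk and the risk for the mean. Adaptation to an unknown noise law goes back to \citet{Stein}. \citet{Beran} and \citet{Stone} attain the Fisher information bound in the two-sample and symmetric location models; see \citet{Saha} for two log-concave samples. Adaptation to irregular laws is more recent. \citet{Kao} obtain fast rates for symmetric laws such as the uniform. \citet{CV} and \citet{WG} attain the rate given by the Hellinger modulus for symmetric log-concave laws, the former up to logarithms but also for mixtures, and \citet{CS} treat linear regression with such errors. \citet{JMR} adapt to one-sided errors in nonparametric regression. These works on adaptation assume independent observations, and identify the location by symmetry, by a second sample or by an endpoint. To our knowledge, no bound better than that of the mean was available for the level in \eqref{model}.

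In our model the location is identified only by $\E[\eps_{i,j}]=0$, and no noise term is observed. Each common term has to be estimated from $n$ observations. The resulting errors have an unknown law, and they create a bias that does not decrease with $J$. The main step of the upper bound replaces them by errors with a known law (Lemma \ref{lem:logistic}). The main step of the lower bound is a Hellinger inequality for convolutions, which shows that irregularities of $F$ below the scale $\omega_F(n)$ are almost useless (Lemma \ref{lem:conv}).

Section \ref{sec:est} constructs the estimator and Section \ref{sec:risk} gives the rates. Section \ref{sec:exact} deals with exact adaptation, and Section \ref{sec:ex} with examples. Each theorem is proved where it is stated. The supporting results are proved in Section \ref{sec:proofs}, and the classical facts that we use are listed in the Appendix.

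\section{Model and estimator}\label{sec:est}

\subsection{General notation}

Let $N=nJ\ge3$, $L=\log N$ and $k=n\wedge J$.

\begin{ass}\label{ass}
The $X_{i,j}$ take values in $[0,1]$ and have a density bounded below by a known $c_X>0$. The function $b$ belongs to the set $\mathcal B$ of $1$-Lipschitz functions on $[0,1]$.
\end{ass}

This assumption is in force throughout. Let $\mathcal F$ be the set of centered laws with $\Pb(|\eps|>x)\le e^{1-x/2}$ for all $x>0$. Let $\mathcal L$ be the set of centered laws with a log-concave density $f$ and $1/2\le\sigma\le2$. By (A1) in the Appendix, $\mathcal L\subset\mathcal F$ and $f\le2$ on $\mathcal L$.

Positive constants $c,C,\dots$ depend only on $\rho$ and $c_X$. The abbreviation w.h.p.\ means ``with probability at least $1-CN^{-9}$''. We write $\|\cdot\|$ for the norm of $\mathbb L^2([0,1])$ and $\osc=\sup-\inf$. Our upper bounds are trivial for bounded $N$, so we take $N$ large in their proofs. The estimators are randomized; averaging out the randomization can only lower their risks.

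Results are stated for \eqref{model}, but in all constructions and proofs we divide $Y_{i,j}$, $b$ and $\mu$ by $\sqrt{1-\rho}$. The model then reads
\[
Y_{i,j}=\theta_j+g(X_{i,j})+\eps_{i,j},\qquad \theta_j=\mu+\lambda\eps_{0,j},\qquad \lambda=\sqrt{\rho/(1-\rho)},
\]
where $\E[g(X_{1,1})]=0$ and $g$ is Lipschitz with constant $K=(1-\rho)^{-1/2}$. Let $\bar\theta$ be the mean of the $\theta_j$, and $\bar Y$ the mean of the $Y_{i,j}$ with $i>n/2$. For $F\in\mathcal F$, Bernstein's inequality gives w.h.p.
\begin{equation}\label{Ybar}
|\bar Y-\bar\theta|\le C\sqrt{L/N},\qquad |\bar Y-\mu|\le CL .
\end{equation}

\subsection{Aligning samples by quantiles}

Set $\alpha(u)=\arcsin\sqrt u$. For a distribution function $G$, $v\in\Rz$ and $0<\gamma\le1$, define
\[
Q_G(v)=\inf\{x:\alpha(G(x))\ge v\},\qquad
w_G(\gamma)=\inf_{0<v<\pi/2-\gamma}\{Q_G(v+\gamma)-Q_G(v)\}.
\]
Thus $w_G(\gamma)$ measures the shortest confidence interval for a quantile of $G$ that about $\gamma^{-2}$ observations provide. We have $w_F(1)\le C$ on $\mathcal F$. Suppose that $G$ is the law of $\eps+e$, where $\eps\sim F$ and $e$ takes values in an interval of length $\delta$. Then
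\begin{equation}\label{w}
w_G(\gamma')\le\frac{2\gamma'}{\gamma}\big(w_F(\gamma)+\delta\big),\qquad 0<\gamma'\le\gamma\le1 .
\end{equation}
Indeed, $\osc(Q_G-Q_F)\le\delta$ on $(0,\pi/2)$, and $[v,v+\gamma]$ contains at least $\gamma/(2\gamma')$ consecutive intervals of length $\gamma'$.

\begin{lem}\label{lem:conc}
There is a numerical constant $a\ge2$ with the following property. Consider finitely many independent variables $U_l$, each either real or missing, such that $\sum_l\Pb(U_l\le x)=rG(x)$ for some $0<r\le N$ and some distribution function $G$. Let $a\sqrt{L/r}\le\gamma\le1$. With probability at least $1-N^{-12}$, some $U_l$ is real and the empirical distribution function $\wh G$ of the real ones satisfies
\[
Q_G(v-\gamma)\le Q_{\wh G}(v)\le Q_G(v+\gamma)\qquad\text{for all }v .
\]
\end{lem}

Consider several samples, and write $Q_l$ for the function $Q_{\wh G}$ of the $l$th one. To \emph{align them with tolerance} $\gamma\le1/6$ means to compute
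\[
D=\min_{2\gamma<v<\pi/2-2\gamma}\ \max_l\,\{Q_l(v+2\gamma)-Q_l(v-2\gamma)\},
\]
a minimizer $\wh v$, and the positions $\wh t_l=Q_l(\wh v)$. Ties are broken by a rule that depends only on the step function being minimized. If a sample is empty, we set $D=\infty$.

\begin{lem}\label{lem:align}
Suppose that, for some $G$, $\beta\ge0$ and real numbers $t_l$,
\begin{equation}\label{sandwich}
Q_G(v-\gamma)-\beta\le Q_l(v)-t_l\le Q_G(v+\gamma)+\beta\qquad\text{for all }l,v .
\end{equation}
Then the interval $I=[Q_G(\wh v-\gamma)-\beta,\,Q_G(\wh v+\gamma)+\beta]$ contains every $\wh t_l-t_l$, and
\[
|I|\le D+4\beta\le w_G(6\gamma)+6\beta .
\]
\end{lem}

\subsection{Estimating the shape and the common terms}\label{sec:polish}

Let $P=\lceil5L\rceil$. Among the individuals $i\le n/2$, form $3P+4$ disjoint batches of $n'=\lfloor n/(6P+8)\rfloor$ individuals. Put
\[
\gamma_0=a\sqrt{L/n'},\qquad \gamma_m=a\sqrt{Lm/(c_Xn'J)}\quad\text{for integers }1\le m\le\sqrt N .
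\]
We alternate two steps, in the manner of Tukey's median polish. Each step uses a new batch.
\begin{itemize}
\item[(A)] Given $\wh g$, align the $J$ samples $\{Y_{i,j}-\wh g(X_{i,j})\}_i$ with tolerance $\gamma_0$. Call the output $D_0$, $\wh v$ and $(\wh\theta_j)_{j\le J}$.
\item[(B)] Given $(\wh\theta_j)$, and for each $m\le\sqrt N$, cut $[0,1]$ into $m$ equal intervals. Sort the $Y_{i,j}-\wh\theta_j$ into $m$ samples according to the interval containing $X_{i,j}$. Align these samples with tolerance $\gamma_m$, and call the minimum $D_m$. Let $\wh\delta=\min_m(D_m+6K/m)$. For the smallest minimizing $m$, let $\wh g$ equal $\wh t_l$ on the $l$th interval.
\end{itemize}
Start from $\wh g=0$ and run $P$ rounds of (A) followed by (B). Subtract from $\wh g$ its mean over the design points with $i>n/2$, and run (A) once more. From now on $\wh g,\wh\delta,D_0,\wh v,\wh\theta_j$ denote the final values. Since quantiles are translation equivariant,
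\begin{equation}\label{invariance}
\wh g,\ \wh\delta,\ D_0,\ \wh v\text{ and the }\wh\theta_j-\theta_j\text{ do not depend on }(\eps_{0,j})_{j\le J}.
\end{equation}
Let $d=g-\wh g$. For a new pair $(X,\eps)$, and conditionally on the data, let $\bar d$ be the mean of $d(X)$ and $G_0$ the law of $\eps+d(X)$. Put $I_0=[Q_{G_0}(\wh v-\gamma_0),Q_{G_0}(\wh v+\gamma_0)]$.

\begin{prop}\label{prop:polish}
There is a constant $A\ge12a$ such that the following holds. Let $F\in\mathcal F$, $A^2L^2\le k'\le n\wedge\sqrt N$ and $W=w_F(AL/\sqrt{k'})+N^{-1/2}$. Then w.h.p.\ all the $\wh\theta_j-\theta_j$ lie in $I_0$, and
\[
|I_0|\le D_0\le CW,\qquad
\osc(d)\le\wh\delta\le C\min_{m\le\sqrt N}\Big(W\sqrt{\frac{k'm}N}+\frac1m\Big),\qquad
|\bar d|\le C\sqrt{\frac LN}.
\]
\end{prop}

The procedure itself does not involve $k'$.

\subsection{Estimating the level}\label{sec:level}

We would like to compare the sample $(\wh\theta_j/\lambda)$ with a sample of residuals, since both are roughly translates of $F$. The errors $\wh\theta_j-\theta_j$ distort the two samples differently, and the next lemma removes this obstacle. Let $\phi(y)=1/(4\cosh^2(y/2))$ be the logistic density.

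\begin{lem}\label{lem:logistic}
Let $H>0$ and let $T_0,\dots,T_P$ lie in an interval of length $H/8$. Then
\begin{equation}\label{kernel}
y\longmapsto\frac1H\sum_{p=0}^P\frac1{p!}\,\phi^{(p)}\Big(\frac{y-T_0}H\Big)\prod_{q=1}^p\frac{T_0-T_q}H
\end{equation}
is a probability density. Suppose that the $T_q$ are i.i.d.\ in such an interval, and draw $V$ from \eqref{kernel}. Then the law of $V$ is within total variation distance $8^{-P}$ of that of $\E[T_0]+HZ$, where $Z$ has density $\phi$.
\end{lem}

Estimating the terms of a Taylor series by products of independent copies is a classical device. Kernels built from derivatives are used by \citet{LBP} to convert one known noise law into another. Here the initial law is unknown.

Assume $k\ge A^2L^2$ and set
\[
H=8\big(D_0+(J/k)^{1/4}\,\wh\delta\,\big).
\]
For each $j$, take the value at $\wh v$ of the empirical quantile function of $\{Y_{i,j}-\wh g(X_{i,j})\}_i$ in each of $P+1$ new batches. Call these values $T_{j,0},\dots,T_{j,P}$, and draw $V_j$ from the corresponding density \eqref{kernel}. If their range exceeds $H/8$, put $V_j=T_{j,0}$ instead. Take one individual $i_*$ from a new batch, draw independent logistic variables $Z_j',Z_j''$, and form
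\[
U_j=\frac{V_j}\lambda-HZ_j',\qquad U_j'=Y_{i_*,j}-\wh g(X_{i_*,j})-V_j+\frac{HZ_j''}\lambda .
\]
Align the two samples $(U_j)$ and $(U_j')$ with tolerance $\gamma_*=2a\sqrt{L/J}$, which gives $\wh t_1,\wh t_2$. With $\bar V$ the mean of the $V_j$, let $\wh\mu$ be the point of $[\bar Y-L^2,\bar Y+L^2]$ closest to
\begin{equation}\label{muhat}
\lambda(\wh t_1-\wh t_2)-(1+\lambda)(\bar V-\bar Y).
\end{equation}
Finally, let $\wh b=\wh\mu+\wh g_K$, where $\wh g_K$ is $\wh g$ truncated to $[-K,K]$.

If $k<A^2L^2$, we simply take $\wh\mu=\bar Y$. For $\wh b$ we then take the regressogram of the $J$ observations of individual $1$ on $\lceil J^{1/3}\rceil$ equal intervals, with value $\bar Y$ on empty intervals.

\section{Risk bounds}\label{sec:risk}

\subsection{A bound for general noise}

\begin{thm}\label{thm:general}
If $k\ge A^2L^2$, then for all $F\in\mathcal F$ and $b\in\mathcal B$,
\[
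\E[(\wh\mu-\mu)^2]\le CL\Big(\frac kJ\,w_F\big(AL/\sqrt k\big)^2+\frac1{nJ}\Big).
\]
The same bound holds w.h.p.\ for $(\wh\mu-\mu)^2$.
\end{thm}

\begin{proof}
Apply Proposition \ref{prop:polish} with $k'=k$. Condition on the design points and individual noises used in Section \ref{sec:polish}, and assume that the conclusions of the proposition hold. By \eqref{invariance}, $H$, $d$ and $I_0$ are now fixed, while the $\eps_{0,j}$ are still i.i.d.\ with law $F$.

\emph{Step 1: the law of the $V_j$.} The variables $T_{j,q}-\theta_j$ are i.i.d.\ over $(j,q)$. By Lemma \ref{lem:conc}, each lies in $I_0$ with probability at least $1-N^{-12}$. Let $\tau$ be its mean conditionally on this event. We have $|I_0|\le H/8$, and \eqref{kernel} is translation equivariant. By Lemma \ref{lem:logistic}, at a cost of $J((P+1)N^{-12}+8^{-P})\le CN^{-9}$ in total variation, we may assume that
\[
V_j=\theta_j+\tau+HZ_j,\qquad j=1,\dots,J .
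\]
Here the $Z_j$ are i.i.d.\ logistic and independent of the $\eps_{0,j}$, $X_{i_*,j}$, $\eps_{i_*,j}$, $Z_j'$ and $Z_j''$. Bernstein's inequality and \eqref{Ybar} give w.h.p.
\begin{equation}\label{tau}
|\bar V-\bar Y-\tau|\le C\big(H\sqrt{L/J}+\sqrt{L/N}\big).
\end{equation}

\emph{Step 2: the two samples are almost translates.} With $t_1=(\mu+\tau)/\lambda$ and $t_2=\bar d-\tau$,
\begin{align*}
U_j&=t_1+\eps_{0,j}+H(Z_j/\lambda-Z_j'),\\
U_j'&=t_2+\eps_{i_*,j}+H(Z_j''/\lambda-Z_j)+e_j,\qquad e_j=d(X_{i_*,j})-\bar d .
\end{align*}
Each sample is i.i.d. Let $G$ be the law of $U_j-t_1$, which is also that of $U_j'-t_2-e_j$. The variable $e_j$ is centered and independent of the other terms, and $|e_j|\le\wh\delta\le H/8$. Let $\Phi$ be the logistic distribution function and $u=(\wh\delta/H)^2$. Since $|\phi'|\le\phi$, Taylor's formula gives, for all $y$,
\[
|\E[\Phi(y-e_j/H)]-\Phi(y)|\le\tfrac12e^{1/8}u\,\phi(y)\le e^{-1/8}u\,\phi(y)\le|\Phi(y\pm u)-\Phi(y)| .
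\]
Hence $-HZ_j+e_j$ lies stochastically between $-HZ_j-\beta$ and $-HZ_j+\beta$, where $\beta=\wh\delta^2/H$. The quantiles of $U_j'-t_2$ are therefore within $\beta$ of those of $G$.

\emph{Step 3: alignment.} Let $G'$ be obtained from $G$ by conditioning $Z_j/\lambda-Z_j'$ to lie in $[-CL,CL]$, with $C$ so large that $\sup|G-G'|\le N^{-2}$. Since $|\alpha(x)-\alpha(y)|\le\frac\pi2\sqrt{|x-y|}$, we have $\sup|\alpha(G)-\alpha(G')|\le\gamma_*/2$. Apply Lemma \ref{lem:conc} to each sample with tolerance $\gamma_*/2$. It follows that \eqref{sandwich} holds w.h.p.\ with $G'$, $\gamma_*$ and $\beta$. As $6\gamma_*\le AL/\sqrt k$, Lemma \ref{lem:align} and \eqref{w} give
\begin{equation}\label{shift}
|\wh t_1-\wh t_2-(t_1-t_2)|\le C\sqrt{\frac k{JL}}\,(W+HL)+\frac{6\wh\delta^2}H .
\end{equation}

\emph{Step 4: conclusion.} Put $s=(k/J)^{1/4}\le1$. Since $k\le n$, we have $\sqrt kN^{-1/4}\le s$. Taking $m=\lfloor\sqrt N\rfloor$ in Proposition \ref{prop:polish} gives $\wh\delta\le C(sW+N^{-1/2})$. By the definition of $H$,
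\[
s^2H+\wh\delta^2/H\le 8s^2D_0+9s\wh\delta\le C(s^2W+N^{-1/2}).
\]
Now compare \eqref{muhat} with the identity
\[
\mu=\lambda(t_1-t_2)-(1+\lambda)\tau+\lambda\bar d .
\]
By \eqref{tau}, \eqref{shift} and the bound on $\bar d$, the difference is w.h.p.\ at most $C\sqrt L(s^2W+N^{-1/2})$. By \eqref{Ybar}, the projection defining $\wh\mu$ does not increase it. This is the bound in probability. Since $\E[(\wh\mu-\mu)^4]\le CL^8$, the exceptional event contributes at most $CL^4N^{-9/2}$ to the risk.
\end{proof}

\subsection{Minimax rates for log-concave noise}

Write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. For $F\in\mathcal L$ with density $f$, let $h_F(t)=h(f,f(\cdot-t))$. For $x\ge1$, define $\omega(x)=\omega_F(x)>0$ by
\[
h_F^2(\omega(x))=1/x .
\]

\begin{lem}\label{lem:lc}
Let $F\in\mathcal L$. The function $h_F$ is even, subadditive and nondecreasing on $[0,\infty)$, and $h_F^2(t)\le4|t|$. The number $\omega(x)$ is well defined. For $1\le x\le y$ and $0<\gamma\le1$:
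\begin{itemize}
\item[(i)] $h_F^2(t)\le\dfrac{2t}{x\,\omega(x)}$ if $0\le t\le\omega(x)$, and $h_F^2(t)\le\dfrac{4t^2}{x\,\omega(x)^2}$ if $t\ge\omega(x)$;
\item[(ii)] $\dfrac x{2y}\,\omega(x)\le\omega(y)\le2\sqrt{x/y}\;\omega(x)$, and $\dfrac1{4x}\le\omega(x)\le C$;
\item[(iii)] $h_F^2(w_F(\gamma))\le C\gamma^2\log(e/\gamma)$, and $w_F(\gamma)\le C\log(e/\gamma)\,\omega(\gamma^{-2})$.
\end{itemize}
\end{lem}

Part (iii) is an instance of the principle that thresholding a likelihood ratio preserves the Hellinger distance up to a logarithm \citep{PJL}. \citet{CV} use this principle for location estimation, and \citet{WG} give a finer description by quantiles in the symmetric case.

\begin{thm}\label{thm:rates}
Let $F\in\mathcal L$ and $R=(k/J)\,\omega_F(k)^2$. For all $n,J$,
\begin{gather*}
\frac cL\,R\le\inf_{\widetilde\mu}\sup_{b\in\mathcal B}\E[(\widetilde\mu-\mu)^2]\le\sup_{b\in\mathcal B}\E[(\wh\mu-\mu)^2]\le CL^7R,\\
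\frac cL\big(R+(R/n)^{2/3}\big)\le\inf_{\widetilde b}\sup_{b\in\mathcal B}\E[\|\widetilde b-b\|^2]\le\sup_{b\in\mathcal B}\E[\|\wh b-b\|^2]\le CL^7\big(R+(R/n)^{2/3}\big).
\end{gather*}
The infima run over all estimators, including those that use $F$ and the design density.
\end{thm}

\begin{proof}
By Lemma \ref{lem:lc}(ii), $1/(16N)\le1/(16kJ)\le R\le C$.

\emph{Upper bounds.} Let $k\ge A^2L^2$ and take $k'=k$ in Proposition \ref{prop:polish}. Lemma \ref{lem:lc} gives $W\le CL^3\omega(k)$, so the bound for $\wh\mu$ follows from Theorem \ref{thm:general}. Next, optimizing over $m$ gives w.h.p.
\[
\wh\delta^2\le C\big((kW^2/N)^{2/3}+1/N\big)\le C\big(L^4(R/n)^{2/3}+R\big).
\]
As $\|g-\wh g_K\|_\infty$ is at most $\osc(d)+|\bar d|$ and at most $2K$, the bound for $\wh b$ follows.

Let $k<A^2L^2$. The risk of $\bar Y$ is at most $C/J\le CL^2R$. The regressogram is based on $J$ i.i.d.\ pairs and has risk at most $CJ^{-2/3}$. This is at most $CL^4R$ if $k=J$, and at most $CL^{8/3}(R/n)^{2/3}$ if $k=n$.

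\emph{Lower bounds.} These rely on the following inequality.

\begin{lem}\label{lem:conv}
Let $U_1,U_2$ be independent random vectors whose sum $U$ has a log-concave density on $\Rz^n$, and fix $\mathbf e\in\Rz^n$. Let $h_i(v)$ be the Hellinger distance between the laws of $U_i$ and $U_i+v\mathbf e$. Suppose that $h_1(v)h_2(v)\le Mv$ for all $v>0$. If $0<z=M^2t^2\le1$, then the squared Hellinger distance between the laws of $U$ and $U+t\mathbf e$ is at most $Cz\log(e/z)$.
\end{lem}

We apply it to the noise $U=(\lambda\eps_0+\eps_i)_{i\le n}$ of one repetition, which has a log-concave density by (A2). For $\mathbf e=(1,\dots,1)$, take $U_1=\lambda\eps_0\mathbf e$. For the $i$th coordinate vector $\mathbf e$, take $U_1=\eps_i\mathbf e$. In the second case, $U_2+v\mathbf e$ is obtained by adding $v/\lambda$ to $\eps_0$ and subtracting $v$ from the other individual noises. In both cases, subadditivity and Lemma \ref{lem:lc}(i) give
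\begin{equation}\label{M}
h_1^2(v)h_2^2(v)\le Ch_F^2(v)\min\{1,nh_F^2(v)\}\le M^2v^2,\qquad M^2=\frac{C_1}{n\,\omega(n)^2}.
\end{equation}

Compare first two constant functions at distance $t$. If $J\le n$, take $t=\lambda\omega(J)$. The squared Hellinger distance between the two laws of $(\theta_j)$, and hence of the data, is at most $1$. If $J>n$, then $M^2=C_1/(JR)$ and we take $t^2=cR/L$. Lemma \ref{lem:conv} bounds the squared distance by $CJz\log(e/z)$ with $z=cC_1/(JL)$, which is at most $1$ for small $c$. By (A3), both minimax risks are at least $cR/L$.

It remains to obtain the term $(R/n)^{2/3}$. We may assume $R<1/(16n^2)$, since otherwise this term is at most $CR$. This forces $J>n$. Cut $[0,1]$ into $m=\lceil(C_2Ln/R)^{1/3}\rceil\ge n$ equal intervals, where $C_2$ is large. At least half of them have design probability at most $2/m$. On each of these, put either zero or a tent of height $1/(2m)$. This defines a hypercube of admissible functions.

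Consider two neighboring vertices. Given the design, the means of repetition $j$ differ in at most $S_j$ coordinates, each by at most $1/m$. Here $S_j$ is binomial and $\E[S_j^2]\le6n/m$. Use the triangle inequality over these coordinates, and Lemma \ref{lem:conv} with \eqref{M} and $z=C_1/(JRm^2)$. The squared Hellinger distance between the laws of the data is then at most
\[
CJ\,\frac nm\,z\log(e/z)\le\frac{C\log(e/z)}{C_2L}.
\]
As $1/(16N)\le R\le C$, we have $z\le CC_2^{-2/3}$ and $\log(e/z)\le C(L+\log C_2)$. For large $C_2$, the lemma therefore applies and the distance is at most $1$. Assouad's lemma (A3) gives the lower bound $c/m^2\ge c'(R/(nL))^{2/3}$.
\end{proof}

\section{Exact adaptation}\label{sec:exact}

Let $r_J(F)$ be the risk of Pitman's estimator of $t$ from $t+\eps_1,\dots,t+\eps_J$, with $F$ known. It is the minimax quadratic risk in that problem, by (A4). An oracle who knows $F$, the shape of $b$ and all the individual noises is left with the $J$ variables $\mu+\sqrt\rho\,\eps_{0,j}$, and so has minimax risk $\rho\,r_J(F)$.

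\begin{thm}\label{thm:exact}
Suppose that $\epsilon=L^5(J/n)^{1/4}\le1$. There are estimators $\mu^\star$ and $b^\star$, not depending on $F$, such that for all $F\in\mathcal L$ and $b\in\mathcal B$,
\[
\max\big\{\E[(\mu^\star-\mu)^2],\ \E[\|b^\star-b\|_\infty^2]\big\}\le(1+C\epsilon)\,\rho\,r_J(F).
\]
Conversely, for every $F\in\mathcal L$, both minimax risks of Theorem \ref{thm:rates} are at least $\rho\,r_J(F)$.
\end{thm}

The theorem covers fixed $J$ as well as laws with infinite Fisher information.

\begin{proof}
For constant $b$, the data can be simulated from $(\theta_j)$ and $F$. This proves the lower bound. Note also that $r_J(F)\ge c\,\omega_F(J)^2$ by (A3).

For the upper bound, put $\widetilde\theta_j=\wh\theta_j-J^{-1}\sum_l\wh\theta_l+\bar Y$ and $e_j=\widetilde\theta_j-\theta_j$. On the last batch, form the histogram of the residuals $Y_{i,j}-\wh g(X_{i,j})-\widetilde\theta_j$, with cells of length $N^{-1/2}$. Fix a sequence that is dense in $\mathcal L$ for $h$. Let $\wh F$, with density $\wh f$, be its first element whose distance to the histogram is within $1/N$ of the infimum.

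\begin{lem}\label{lem:hist}
Let $J\le n$, $F\in\mathcal L$ and $\eta=L^{3/2}N^{-1/4}$. Then w.h.p.
\[
\max_jh_F(e_j/\lambda)+h(\wh f,f)\le C\eta,\qquad \|d\|_\infty\le CL^3(J/n)^{1/4}\omega_F(J).
\]
\end{lem}

We have $\sqrt J\eta=\epsilon L^{-7/2}$. On the event of the lemma, and for large $N$, it follows that $\sup_t|h_{\wh F}(t)-h_F(t)|\le1/(2\sqrt J)$. Hence $\omega_{\wh F}(J)\ge\omega_F(4J)\ge\omega_F(J)/8$, and the same holds with $F$ and $\wh F$ exchanged.

Next, $|\wh\mu-\mu|\le C_0L^{7/2}\omega_F(J)$ w.h.p. For $J\ge A^2L^2$ this follows from Theorem \ref{thm:general} and Lemma \ref{lem:lc}. For smaller $J$ it follows from \eqref{Ybar} and $\omega_F(J)\ge1/(4J)$. Define
\[
s=8C_0L^{7/2}\omega_{\wh F}(J),\qquad \ell(x)=\min(|x|,2s).
\]
Let $\mathsf P_G$ be the law of $J$ independent copies of $\lambda\eps$, with $\eps\sim G$, and let $\|\cdot\|_{\mathsf P}$ be the norm of $\mathbb L^2(\mathsf P)$. For each of the countably many values of $\wh F$, choose a translation equivariant $T:\Rz^J\to\Rz$ that minimizes $\|\ell(T)\|_{\mathsf P_{\wh F}}$ up to $N^{-2}$. Let $\mu^\star$ be the point of $[\wh\mu-s,\wh\mu+s]$ closest to $T(\widetilde\theta)$, and let $b^\star=\mu^\star+\wh g_K$. This interval contains $\mu$ w.h.p., and then
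\[
|\mu^\star-\mu|\le\ell\big(T(\widetilde\theta_1-\mu,\dots,\widetilde\theta_J-\mu)\big).
\]

To bound the right-hand side, condition on the design and on all the individual noises. By \eqref{invariance}, this fixes the $e_j$, $\wh F$, $s$, $T$ and the event of Lemma \ref{lem:hist}. The conditional law $\mathsf P$ of $(\widetilde\theta_j-\mu)_j=(\lambda\eps_{0,j}+e_j)_j$ is a product. On that event, the Hellinger distances between $\mathsf P$, $\mathsf P_F$ and $\mathsf P_{\wh F}$ are thus at most $C\sqrt J\eta$. For any $0\le\psi\le2s$ and any two laws, the triangle inequality in $\mathbb L^2$ gives
\[
\big|\|\psi\|_{\mathsf P}-\|\psi\|_{\mathsf P'}\big|\le2s\,h(\mathsf P,\mathsf P').
\]
Let $T_F$ be Pitman's estimator for $\mathsf P_F$, taken equal to the mean where its denominator vanishes. Then
\begin{align*}
\|\ell(T)\|_{\mathsf P}
&\le\|\ell(T)\|_{\mathsf P_{\wh F}}+Cs\sqrt J\eta
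\le\|\ell(T_F)\|_{\mathsf P_{\wh F}}+N^{-2}+Cs\sqrt J\eta\\
&\le\|T_F\|_{\mathsf P_F}+N^{-2}+C's\sqrt J\eta
\le\lambda\sqrt{r_J(F)}+C''\epsilon\,\omega_F(J)
\le(1+C'''\epsilon)\lambda\sqrt{r_J(F)} .
\end{align*}
On the same event, $\|g-\wh g_K\|_\infty\le C\epsilon\sqrt{r_J(F)}$. Since always $s\le CL^{7/2}$, the exceptional events contribute at most $CL^7N^{-9/2}\le C\epsilon\,r_J(F)$ to the risks. Returning to the original scale multiplies them by $1-\rho$, and $(1-\rho)\lambda^2=\rho$.
\end{proof}

The range of $J$ in Theorem \ref{thm:exact} is optimal up to the logarithmic factor.

\begin{prop}\label{prop:nec}
For all $n,J$ and every estimator $\widetilde\mu$ not depending on $F$,
\[
\sup_{F\in\mathcal L}\ \sup_{b\ \mathrm{constant}}\ \frac{\E[(\widetilde\mu-\mu)^2]}{\rho\,r_J(F)}\ge1+c\,\frac Jn .
\]
\end{prop}

\section{Examples}\label{sec:ex}

If $F\in\mathcal L$ has finite Fisher information $I(F)$, then $\omega_F(k)\asymp k^{-1/2}$. For a centered Gamma law of shape $\nu\in[1,2)$ we have $h_F^2(t)\asymp t^\nu$ near $0$, and the uniform law behaves like the case $\nu=1$; see \citet{IH}. Up to logarithmic factors, Theorem \ref{thm:rates} gives the following minimax risks.
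\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Noise & Level $\mu$ & Function $b$\\ \hline
$I(F)<\infty$ & $J^{-1}$ & $J^{-1}+(nJ)^{-2/3}$\\
Gamma, $J\le n$ & $J^{-2/\nu}$ & $J^{-2/\nu}$\\
Gamma, $J\ge n$ & $n^{1-2/\nu}J^{-1}$ & $n^{1-2/\nu}J^{-1}+(n^{2/\nu}J)^{-2/3}$\\
Uniform or exponential & $J^{-2}+(nJ)^{-1}$ & $J^{-2}+(n^2J)^{-2/3}$
\end{tabular}
\end{center}
Outside the log-concave class, suppose that $F\in\mathcal F$ has an atom. Then $w_F$ vanishes near $0$, and Theorem \ref{thm:general} gives the risk $CL/(nJ)$ as soon as $k/L^2$ exceeds a constant depending on $F$.

The constants in Theorem \ref{thm:exact} are often explicit. We have $r_J=\sigma^2/J$ for Gaussian noise, $r_J=\sigma^2/J^2$ for exponential noise, and $r_J=6\sigma^2/((J+1)(J+2))$ for uniform noise. With $J=40$ and $n\to\infty$, the risk of the empirical mean is thus divided by $40$ for exponential noise and by about $7$ for uniform noise. In general $Jr_J(F)\to1/I(F)$ as $J\to\infty$ \citep{PS}. Since $1/I(F)<\sigma^2$ unless $F$ is Gaussian, there is a gain for every other law in $\mathcal L$.

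\begin{rem}
The gain depends on the known link between the two noises. Take exponential noise and constant $b$, and multiply the scale of the $\theta_j$ by $1+J^{-1/2}$ while keeping their left endpoint. This moves $\mu$ by $cJ^{-1/2}$ and the law of the data by at most $1$ in squared Hellinger distance. If $\rho$ is unknown, or if the two laws are unrelated, the risk in this example is therefore again of order $1/J$.
\end{rem}

We have not tried to optimize the powers of $L$. The exact constant when $J$ is of order $n$ or larger remains open.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:conc}}

For a sum $S$ of independent indicators, Bernstein's inequality gives $|S-\E S|\le\sqrt{2x\E S}+x$ with probability at least $1-2e^{-x}$. On this event,
\begin{equation}\label{sqrt}
|\sqrt S-\sqrt{\E S}|\le2\sqrt x .
\end{equation}
Let $S(B)$ be the number of $U_l$ in $B$. There is a family of at most $CN$ sets such that every half-line lies between two of them whose expected counts differ by at most $1$. Apply \eqref{sqrt} to this family, with $x$ a large multiple of $L$. With probability at least $1-N^{-12}$, we get $|\sqrt{S(B)}-\sqrt{\E S(B)}|\le C\sqrt L$ for every half-line $B$. Then, for every $y$, the two vectors
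\[
\big(\sqrt{S((y,\infty))},\sqrt{S((-\infty,y])}\big)\qquad\text{and}\qquad\sqrt r\big(\sqrt{1-G(y)},\sqrt{G(y)}\big)
\]
are at distance at most $C\sqrt L$. The second has length $\sqrt r\ge a\sqrt L$. For large $a$, the first is thus nonzero and their polar angles differ by at most $a\sqrt{L/r}\le\gamma$. These angles are $\alpha(\wh G(y))$ and $\alpha(G(y))$, and the claim follows from the definition of $Q$. \qed

\subsection{Proof of Lemma \ref{lem:align}}

The inclusion is \eqref{sandwich} at $\wh v$. Using \eqref{sandwich} at $\wh v\pm2\gamma$ gives
\[
Q_G(\wh v+\gamma)-Q_G(\wh v-\gamma)\le Q_l(\wh v+2\gamma)-Q_l(\wh v-2\gamma)+2\beta\le D+2\beta .
\]
For $3\gamma<v<\pi/2-3\gamma$, it also gives $D\le Q_G(v+3\gamma)-Q_G(v-3\gamma)+2\beta$. Take the infimum over $v$. \qed

\subsection{Proof of Proposition \ref{prop:polish}}

Put $\gamma=AL/\sqrt{k'}\le1$ and $w=w_F(\gamma)\le C$. For large $A$ we have $n'\ge cn/L$, so that $\gamma_0\le CL/\sqrt n$ and $\gamma_m\le CL\sqrt{m/N}$, with $C$ independent of $A$. Choose $A$ so large that
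\[
12\gamma_0/\gamma\le\tfrac12,\qquad 12\gamma_m/\gamma\le\tfrac12\sqrt{k'm/N}\le\tfrac12 .
\]
We apply Lemma \ref{lem:conc} to every sample of every step, conditionally on the previous steps. There are at most $CLN$ samples, so all its conclusions hold w.h.p.

In step (A), the $j$th sample minus $\theta_j$ is i.i.d.\ with the law of $\eps+(g-\wh g)(X)$. Lemma \ref{lem:align} with $\beta=0$ and \eqref{w} give
\begin{equation}\label{stepA}
\osc_j(\wh\theta_j-\theta_j)\le D_0\le\tfrac12\big(w+\osc(g-\wh g)\big).
\end{equation}

In step (B), let $G$ be the law of $\eps+e$, where $e$ is drawn independently and uniformly from the list $(\theta_j-\wh\theta_j)_{j\le J}$. For the $l$th interval, regard observations whose design point lies elsewhere as missing. Lemma \ref{lem:conc} applies with $r\ge c_Xn'J/m$ and with the law of $g(X)+\eps+e$ given that $X$ lies in this interval. So \eqref{sandwich} holds with $G$, $\beta=K/m$, and $t_l$ the value of $g$ at the midpoint. By Lemma \ref{lem:align}, the step function built from $m$ intervals differs from $g$ by a function of oscillation at most $D_m+6K/m$. With \eqref{w}, we obtain for the new $\wh g$
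\begin{equation}\label{stepB}
\osc(g-\wh g)\le\wh\delta\le\min_{m\le\sqrt N}\Big\{\tfrac12\sqrt{k'm/N}\,(w+D_0)+\frac{8K}m\Big\}.
\end{equation}

Take $m=\lfloor\sqrt N\rfloor$. By \eqref{stepA} and \eqref{stepB}, one round turns a bound $\delta$ on $\osc(g-\wh g)$ into the bound $\delta/4+w+16K/\sqrt N$. The initial bound is $K$, so from round $P-1$ on it is at most $CW$. Applying \eqref{stepA} and \eqref{stepB} in the last round gives the stated bound on $\wh\delta$. Centering $\wh g$ does not change oscillations, and the final step (A) gives the assertions on $I_0$ and $D_0$. Finally, $\osc(\wh g)\le K+\wh\delta\le C$, and the centering uses at least $N/2$ new design points. As $\E[g(X)]=0$, Hoeffding's inequality gives the bound on $\bar d$. \qed

\subsection{Proof of Lemma \ref{lem:logistic}}

For real $y$ and complex $|z|\le1$, we have $|\cosh((y+z)/2)|\ge\cos(1/2)\,e^{-1/2}\cosh(y/2)$. Hence $|\phi(y+z)|\le4\phi(y)$, and Cauchy's estimates give $|\phi^{(p)}|\le4\,p!\,\phi$. The terms $p\ge1$ of \eqref{kernel} integrate to zero. Their sum is, in absolute value, at most $4\sum_{p\ge1}8^{-p}=4/7$ times the term $p=0$. So \eqref{kernel} is a density.

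Let $t=\E[T_0]$. Given $T_0$, the expectation of the $p$th product is $((T_0-t)/H)^p$. The conditional density of $V$ given $T_0$ is therefore the Taylor polynomial of degree $P$ of
\[
\frac1H\,\phi\Big(\frac{y-T_0}H+\frac{T_0-t}H\Big)=\frac1H\,\phi\Big(\frac{y-t}H\Big)
\]
in the increment $(T_0-t)/H$. The remainder has $\mathbb L^1$ norm at most $4\sum_{p>P}8^{-p}\le8^{-P}$. \qed

\subsection{Proof of Lemma \ref{lem:lc}}

Evenness and subadditivity follow from translation invariance and the triangle inequality. Since $f$ is unimodal and $f\le2$, we have $h_F^2(t)\le\int|f-f(\cdot-t)|\le4|t|$. In particular $h_F$ is continuous. Write $h_F^2=2(1-e^{-\varphi})$, where $e^{-\varphi(t)}=\int\sqrt{f(y)f(y-t)}\,dy$. By (A2), $\varphi$ is convex, and it vanishes only at $0$. So $h_F^2$ tends to $2$ and is strictly increasing as long as it is below $2$, and $\omega$ is well defined.

(i) We have $h_F^2\le2\varphi$, and $\varphi\le h_F^2$ when $h_F^2\le1$. Convexity gives the first bound. The second follows from $h_F(t)\le\lceil t/\omega(x)\rceil\,h_F(\omega(x))$.

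(ii) Use the first bound of (i) at $t=\omega(y)$, and the second with $y$ in place of $x$ at $t=\omega(x)$. The lower bound on $\omega(x)$ follows from $h_F^2(t)\le4|t|$. Chebyshev's inequality gives $\omega(1)\le C$.

(iii) Let $0<t<w_F(\gamma)$. Then
\begin{equation}\label{angle}
\alpha(F(y+t))-\alpha(F(y))\le\gamma\qquad\text{for all }y,
\end{equation}
since otherwise some $v$ would satisfy $y\le Q_F(v)\le Q_F(v+\gamma)\le y+t$ with $0<v<\pi/2-\gamma$. It follows that $F(y+t)-F(y)\le2\gamma\sqrt{F(y+t)}$. Put $p=f(\cdot+t)$. By log-concavity, $\psi=1-f/p$ is nonincreasing on $\{p>0\}$. For $y$ in this set,
\[
\psi(y)F(y+t)\le\int_{-\infty}^y\psi\,p=F(y+t)-F(y)\le2\gamma\sqrt{F(y+t)} .
\]
Therefore
\[
\int_{p>f}(\sqrt p-\sqrt f)^2\le\int\psi_+^2\,p\le\int_0^1\min(1,4\gamma^2/u)\,du\le C\gamma^2\log(e/\gamma).
\]
Condition \eqref{angle} is preserved by reflecting $F$, because $\alpha(1-u)=\pi/2-\alpha(u)$. So the same bound holds on $\{p<f\}$. By continuity, $h_F^2(w_F(\gamma))\le1/x$, where $1/x=C\gamma^2\log(e/\gamma)$ and $C\ge1$.

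If $x\ge1$, then $w_F(\gamma)\le\omega(x)$, and (ii) with $y=\gamma^{-2}$ gives the second claim. If $x<1$, then $\gamma\ge c$, and the claim follows from $w_F(1)\le C$ and $\omega(\gamma^{-2})\ge\gamma^2/4$. \qed

\subsection{Proof of Lemma \ref{lem:conv}}

We may take $t>0$. Let $p_v$ be the density of $U+v\mathbf e$. Let $\Delta_i$ and $\Sigma_i$ be the difference and the sum of the laws of $U_i+v\mathbf e$ and $U_i$. Then $\int(d\Delta_i/d\Sigma_i)^2\,d\Sigma_i\le2h_i^2(v)$. Addition maps $\Delta_1\otimes\Delta_2$ to the measure with density $p_{2v}-2p_v+p_0$, and $\Sigma_1\otimes\Sigma_2$ to the measure with density $p_{2v}+2p_v+p_0$. The conditional Jensen inequality gives
\[
\int\frac{(p_{2v}-2p_v+p_0)^2}{p_{2v}+2p_v+p_0}\le4h_1^2(v)h_2^2(v)\le4M^2v^2 .
\]
Where $p_v\le p_0/4$, the integrand is at least $(p_{2v}+p_0/2)^2/(p_{2v}+3p_0/2)\ge p_0/6$. With $\Lambda_v=\log(p_0(U)/p_v(U))$, this shows that
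\[
\Pb(\Lambda_v\ge\log4)\le24M^2v^2\qquad\text{for all }v>0 .
\]
By log-concavity, $v\mapsto\Lambda_v$ is convex, and $\Lambda_0=0$. For $0<u\le1$, the inequality $\Lambda_t\ge u$ thus implies $\Lambda_{2t/u}\ge2>\log4$. Hence $\Pb(\Lambda_t\ge u)\le96z/u^2$, and
\[
\int_{p_t<p_0}(\sqrt{p_0}-\sqrt{p_t})^2\le\E\big[\min(1,(\Lambda_t)_+)^2\big]\le\int_0^12u\min(1,96z/u^2)\,du\le Cz\log(e/z).
\]
For the integral over $\{p_t>p_0\}$, replace $\mathbf e$ by $-\mathbf e$ and translate. \qed

\subsection{Proof of Lemma \ref{lem:hist}}

Apply Proposition \ref{prop:polish} with $k'=\sqrt N\le n$, and put $W'=w_F(ALN^{-1/4})+\sqrt{L/N}$. Together with \eqref{Ybar}, it gives $\max_j|e_j|+\|d\|_\infty\le CW'$ w.h.p. By Lemma \ref{lem:lc},
\[
h_F(W')\le C\eta,\qquad W'\le CL^3\omega(\sqrt N)\le C'L^3(J/n)^{1/4}\omega(J).
\]
By subadditivity, only the bound on $h(\wh f,f)$ remains to be proved.

Given $d$ and the $e_j$, the $n'J$ residuals $\eps_{i,j}+d(X_{i,j})-e_j$ are independent. Their average density $\bar f$ is a mixture of translates of $f$ by at most $CW'$. By convexity of $h^2$, we have $h(\bar f,f)\le C\eta$. Let $\Pi$ denote averaging over the cells. Then $h(\Pi\bar f,\Pi f)\le C\eta$. Since $f$ has total variation at most $4$,
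\[
h^2(\Pi f,f)\le\int|\Pi f-f|\le4N^{-1/2}.
\]
There are $O(L\sqrt N)$ cells outside which $\bar f$ has mass at most $N^{-12}$, and w.h.p.\ no residual falls outside them. Apply \eqref{sqrt} to each of these cells. The squared Hellinger distance between the histogram and $\Pi\bar f$ is then w.h.p.\ at most
\[
CL\sqrt N\cdot\frac L{n'J}+N^{-12}\le C\eta^2 .
\]
The histogram is thus within $C\eta$ of $f$. Since $F\in\mathcal L$, the definition of $\wh f$ gives $h(\wh f,f)\le2C\eta+1/N$. \qed

\subsection{Proof of Proposition \ref{prop:nec}}

Take $\eps_{i,j}=\sigma(E_{i,j}-1)$, where the $E_{i,j}$ are standard exponential and $\sigma\in\{1,1+N^{-1/2}\}$. Then $r_J(F)=\sigma^2/J^2$. For constant $b$,
\[
Y_{i,j}=\zeta_j+\sigma E_{i,j},\qquad \zeta_j=\mu-(1+\lambda)\sigma+\lambda\sigma E_{0,j}.
\]
Reveal the $\zeta_j$ to the statistician. By (A4), we may restrict attention to estimators that are equivariant under translations of $\zeta$. These have the form $\min_j\zeta_j+\psi$, where $\psi$ is a function of the $\zeta_j-\min_l\zeta_l$, the $\sigma E_{i,j}$ with $i\ge1$, and the design.

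By lack of memory, these variables are independent of $\min_j\zeta_j$. Apart from the design and the index of the minimum, which are ancillary, they amount to $N+J-1$ independent exponential variables with scales proportional to $\sigma$. The risk is therefore
\[
\frac{\lambda^2\sigma^2}{J^2}+\E\big[(\psi-(1+\lambda-\lambda/J)\sigma)^2\big].
\]
Exponential laws with scales $1$ and $1+s$ have squared Hellinger distance at most $s^2/4$. So the two laws of $\psi$ have squared distance at most $1/2$. By (A3), the second term is at least $c/N$ for one of the two values of $\sigma$. Dividing by the first term gives the result. \qed

\section*{Appendix: auxiliary results}

\begin{itemize}
\item[(A1)] A centered log-concave density on $\Rz$ with variance $\sigma^2$ is bounded by $1/\sigma$, and $\Pb(|\eps|>x\sigma)\le e^{1-x}$ for $x>0$ \citep[Section 5]{LV}.
\item[(A2)] Marginals of log-concave functions are log-concave \citep{Prekopa}. In particular, surjective linear maps preserve log-concavity of densities.
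\item[(A3)] The squared Hellinger distance is convex, is subadditive over products, and does not increase under Markov kernels. If two laws satisfy $h^2\le1$ and their parameters are at distance $t$, then every estimator has quadratic risk at least $ct^2$ under one of them. If functions $\sum_{l\le m}\xi_l\psi_l$, $\xi\in\{0,1\}^m$, have orthogonal $\psi_l$ of norm $t$, and neighboring vertices give laws with $h^2\le1$, then the maximal quadratic risk is at least $cmt^2$ \citep[Chapter 2]{Tsy}.
\item[(A4)] For a location parameter under quadratic loss, Pitman's estimator is the best equivariant estimator and is minimax \citep{GS}. In a translation invariant problem with an invariant nuisance parameter, the Hunt--Stein theorem shows that the minimax risk is unchanged by restricting to equivariant estimators \citep{Kiefer}.
\end{itemize}

\end{document}
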